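\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\begin{document}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rk}}

\title{Exact Thresholds for Distillation, Conference Key Agreement and Secret Sharing with GHZ and CSS States in White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exact fidelity thresholds for multi-partite states mixed with white noise. An $N$-qubit CSS state that is entangled across every cut can be distilled, and yields a conference key, if and only if $F>(2^g+1)/(2^g+2^N)$, where $2^g$ is its largest Schmidt rank. We then turn to prepare-and-measure protocols. For the three-qubit GHZ state, Chen and Lo obtained a conference key for $F\ge0.3976$. We obtain one for every $F>3/10$, which no protocol can improve. The receivers measure single qubits and keep their bases private, while the preparer sends GHZ states that extend over several transmissions. If all parties measure single qubits and announce their bases, the threshold is exactly $(13+7\sqrt5)/76\approx0.3770$. For secret sharing with single-qubit measurements and honest-but-curious receivers, we lower their value $0.5372$ to the optimal value $5/12$.
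\end{abstract}

\section{Introduction}

Entanglement that is distributed to distant parties arrives with noise, and one would like to know how much noise a given task can bear. The standard test case is a target state $\psi$ of $N$ qubits mixed with white noise,
\begin{equation}
\rho=\alpha\pr{\psi}+qI,\qquad q=(1-\alpha)/2^N,
\label{rho}
\end{equation}
with $0<\alpha<1$ and fidelity $F=\alpha+q$. Each of $N$ parties holds one qubit of every copy.

Chen and Lo \cite{CL} studied the distillation of Calderbank-Shor-Steane (CSS) states and applied it to two tasks: (a) conference key agreement and (b) the sharing of a classical secret \cite{HBB}. Their protocols are of prepare-and-measure type: one party prepares the states and the others only measure individual qubits. For the three-qubit Greenberger-Horne-Zeilinger (GHZ) state, they work when $F\ge0.3976$ and $F\ge0.5372$ respectively. Chen and Lo asked for better thresholds and for more general access structures.

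With quantum computers at all sites, the GHZ state is distillable exactly when $F>3/(2^N+2)$ \cite{DC}. Kay and Pachos \cite{KP} showed that this condition is necessary for all connected graph states. For linear cluster states with $N>3$, however, they found numerically that the recurrence method of \cite{ADB} stalls at $2^{-N/2}$. Recent work on two-way processing for conference keys \cite{TKW,KWIT} derives achievable key rates. Exact thresholds for classical processing are known for {\it two} parties who announce their bases, by the work of Sun, Bhatti and Elkouss \cite{SBE}, Mishra and Senthilkumar \cite{MS}, and Shi et al.\ \cite{Shi}.

In Section~II we find the distillation threshold of (\ref{rho}) for every CSS state that is entangled across all cuts. In Section~III we find the conference key threshold for single-qubit measurements in announced bases, for a class of CSS states that includes GHZ and linear cluster states. For the three-qubit GHZ state it is $0.3770$.

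In Section~IV we pass this barrier by keeping the bases private. We reach the absolute limit $F>3/10$ for the three-qubit GHZ state when the preparer, and nobody else, acts jointly on several copies. For linear cluster states of even length we reach the absolute limit $F>2^{-N/2}$ with single-qubit measurements by everyone.

In Section~V we treat secret sharing with GHZ states, for any access structure and honest-but-curious receivers who may collude with the eavesdropper. For three parties the exact threshold is $0.5163$ with announced Pauli bases and $5/12$ with general single-qubit measurements. We close by extending all our security statements to general attacks.

\section{Distillation of CSS states}

{\bf CSS states:} For a binary linear code $C$ of length $N\ge2$ and dimension $r$, let $\ket\psi=2^{-r/2}\sum_{x\in C}\ket x$. We assume throughout that $\psi$ is entangled across every cut, that is, $C$ is not a direct sum across any cut.

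Let $\rk S$ be the dimension of the restriction of $C$ to a set $S$ of positions. Across the cut $S|S^c$, the state has $2^{\rk S+\rk S^c-r}$ equal nonzero Schmidt coefficients. Put
\[
g=\max_S(\rk S+\rk S^c-r),\quad c=2^{-g}\alpha,\quad \kappa=c/q .
\]
The fidelity is an increasing function of $\kappa$:
\begin{equation}
F=\frac{2^g\kappa+1}{2^g\kappa+2^N}.
\label{F}
\end{equation}

We use unnormalized operators, and write
\[
W_k(c)=c\pr{G_k}+qI,\qquad \ket{G_k}=\ket{0}^{\otimes k}+\ket{1}^{\otimes k}.
\]
For the GHZ state, $g=1$ and $\rho=W_N(c)$. By \cite{DC}, if $k\ge2$ and $c>q$, any two of the $k$ parties can distill Bell pairs from $W_k(c)$, with the help of the others, by local operations and classical communication (LOCC).

\subsection{A product basis adapted to the state}

{\bf Claim~1:} After Hadamard gates on suitable qubits, $\ket\psi=2^{-g/2}\sum_{v\in V}s(v)\ket v$, where $V$ is a linear space of dimension $g$ and $s(v)=\pm1$.

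{\it Proof}: The matroid union theorem \cite[Sec.~11.3]{Oxley}, applied to two copies of the matroid with rank function $\rk$, states that
\[
\max_S(\rk S+\rk S^c)=\min_T\,(N-|T|+2\rk T).
\]
Take a minimizing $T$ and apply Hadamard gates outside $T$. Let $C_0$ consist of the words of $C$ that vanish on $T$. The amplitude of a string $(u,w)$, with $u$ on $T$, is proportional to $\sum(-1)^{w\cdot x_{T^c}}$, summed over $x\in C$ with $x_T=u$. This sum is $\pm|C_0|$ if $u$ is the restriction of a codeword and $w\perp C_0$, and is zero otherwise. These strings form a space of dimension $\rk T+(N-|T|)-(r-\rk T)=g$.~Q.E.D.

Dartois and Z\'emor \cite{DZ} used the closely related matroid intersection theorem to compute the geometric entanglement of CSS states.

\subsection{The threshold}

{\bf Claim~2:} The state $\psi$ can be distilled from copies of $\rho$ by LOCC if and only if $\kappa>1$, that is,
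\begin{equation}
F>\frac{2^g+1}{2^g+2^N}.
\label{FD}
\end{equation}
In that case the yield is positive. Otherwise $\rho$ is separable across a cut.

{\it Proof}: Take a cut of Schmidt rank $D=2^g$. In Schmidt bases,
\begin{equation}
\rho=c\pr\Omega+qI,\qquad \ket\Omega=\textstyle\sum_{i=1}^D\ket{ii}.
\label{iso}
\end{equation}
This is a $D\times D$ isotropic operator plus diagonal product terms. An isotropic state is separable when its fidelity is at most $1/D$ \cite{HH}. Here that fidelity is $(cD+q)/(cD+qD^2)$, so $\rho$ is separable across the cut when $c\le q$.

Now let $c>q$. Call two parties equivalent if Bell pairs of arbitrarily high fidelity can be distilled between them. By entanglement swapping this is an equivalence relation. By teleportation each class can act as a single party, to any desired accuracy. Suppose there are at least two classes.

Work in the basis of Claim~1. Let $v_i$ be the part of a string $v$ held by class $i$, and let $V_i$ be the space of words of $V$ supported on that class. There are two cases.

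{\it Case 1: $V\ne\bigoplus_iV_i$.} Choose $v\in V\setminus\bigoplus_iV_i$ with the least number $k$ of nonzero parts. Then $k\ge2$. No sum $v'$ of a proper nonempty subset of these parts lies in $V$. Otherwise both $v'$ and $v+v'$ would lie in $\bigoplus_iV_i$ by minimality, and so would $v$.

Let each class project onto the span of $\ket0$ and $\ket{v_i}$. The only words of $V$ that survive are $0$ and $v$. After correcting a sign, the $k$ classes involved hold $W_k(c)$.

{\it Case 2: $V=\bigoplus_iV_i$.} Call four words of $V$ a face if they are obtained by letting two classes take two values each, with the other parts fixed. Suppose that the product of $s$ over every face is $+1$. Then $s(v_1,w)/s(v_1',w)$ is unchanged when one part of $w$ changes, so it does not depend on $w$. This makes $\psi$ a product between class $1$ and the rest, contrary to our assumption.

Hence some face has product $-1$, and the classes can project onto it locally. A $2\times2$ sign matrix whose entries have product $-1$ has both singular values equal to $\sqrt2$. So two classes hold $W_2(2c)$, up to local unitaries.

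In both cases two different classes can distill Bell pairs, a contradiction. Thus there is only one class. Hashing \cite{BDSW} turns sufficiently good pairs into Bell pairs with positive yield, and one party can then prepare $\psi$ and teleport it.~Q.E.D.

{\bf Remark 1:} Up to Hadamard gates, the linear cluster state is the CSS state whose code is spanned by the indicator vectors of the sets
\[
B_i=\{i-1,i,i+1\}\cap\{1,\dots,N\},\qquad i\text{ even}.
\]
The sets with $i$ odd span the dual code. The even positions and the odd positions both have rank $\lfloor N/2\rfloor$, so $g=r=\lfloor N/2\rfloor$. For even $N$, (\ref{FD}) becomes $F>2^{-N/2}$. The value observed in \cite{KP} is therefore the limit of all protocols for these states.

\section{Conference key agreement with announced bases}

{\bf Protocols:} The parties have trusted devices, private randomness and an authenticated public channel. In an {\it individual} protocol, every qubit is measured by itself in an orthonormal basis, and all other processing is classical. The bases may be chosen adaptively. An individual protocol is {\it open} if all the bases are eventually announced.

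{\bf Security:} The eavesdropper, Eve, holds a purification of all copies of $\rho$ and reads the public transcript. We say that a set of parties {\it obtains a key} if, for every $\epsilon>0$, some finite protocol gives them outputs within trace distance $\epsilon$ of a common uniform bit that is independent of Eve's view. A conference key is a key of all $N$ parties. Positive rates and general attacks are treated in Claim~11.

If two overlapping sets obtain keys, then so does their union: a common member announces the sum of the two bits.

\subsection{A sufficient condition}

The following is Maurer's repetition protocol \cite{Maurer}, which corresponds to the B steps of \cite{CL}. It is a multi-party form of the fidelity criterion of Tan, Lim and Renner \cite{TLR}; see also \cite{Chau}.

{\bf Claim~3:} Suppose that $k$ parties can prepare independent copies of a state, and that each has a measurement with outcomes $0$, $1$ and ``fail''. For $z\in\{0,1\}^k$, let $\sigma_z$ be Eve's unnormalized conditional state. Assume that $\Tr\sigma_z=p$ for the two constant strings, and that $\Tr\sigma_z\le p'$ for the others. Put $f=\|\sqrt{\sigma_{0\cdots0}}\sqrt{\sigma_{1\cdots1}}\|_1$. If $f^2>pp'$, the parties obtain a key.

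{\it Proof}: On a block of $n$ copies, party $i$ announces acceptance if its outcomes all equal one bit $K_i$. Condition on acceptance by all. The bits disagree with probability $\delta\le2^{k-1}(p'/p)^n$, where $p'<p$ because $f\le p$.

When the bits agree they are uniform, and Eve's two states have root fidelity $\lambda=(f/p)^n$. By Uhlmann's theorem these states have purifications of overlap $\lambda$, and giving her the purifications can only help her. With $h$ the binary entropy,
\[
H(K_1|E)\ge(1-\delta)\Big[1-h\Big(\frac{1-\lambda}2\Big)\Big]\ge\frac{(1-\delta)\lambda^2}{2\ln2}.
\]
Also $H(K_1|K_i)\le h(\delta)=O(n(p'/p)^n)$. Since $f^2/p^2>p'/p$, for large $n$ we have $H(K_1|E)>\max_iH(K_1|K_i)$. The difference is an achievable key rate, by broadcast error correction and privacy amplification \cite{DW,Epping}.~Q.E.D.

Measuring $W_k(c)$ in the $Z$ basis gives $p=c+q$, $p'=q$ and $f=c$. The condition becomes $c^2>q(c+q)$. With $\varphi=(1+\sqrt5)/2$, an open protocol therefore gives a key from $W_k(c)$ whenever
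\begin{equation}
c>\varphi q .
\label{AD}
\end{equation}

\subsection{An attack on open protocols}

We use the auxiliary-variable method of \cite{SBE}. Subsets were introduced as values of that variable in \cite{MS}, where the two-party isotropic case is settled. We need a version for arbitrary bases and for a second side that may remain quantum, so we give a full proof.

{\bf Transparent operators:} Let $\sigma\ge0$ act on $A\otimes B$, with purification $\ket\Psi_{ABE}$. Fix an orthonormal basis $\{\ket x\}$ of $A$ and put $\ket{\Psi_x}=\langle x|\Psi\rangle$. Call $\sigma$ {\it transparent} for this basis if there are finitely many Hermitian $T_j$ on $E$, numbers $u_j(x)\ge0$ and operators $\beta_j\ge0$ on $B$ such that, for all $x$,
\begin{gather}
\textstyle\sum_jT_j=I,\qquad \sum_ju_j(x)\beta_j=\bra x\sigma\ket x,\label{t1}\\
\big[\Tr_E(T_j\pr{\Psi_x}T_{j'})\big]_{j,j'}\le\textstyle\bigoplus_ju_j(x)\beta_j .\label{t2}
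\end{gather}

The block matrix on the left of (\ref{t2}) is positive. It can only decrease when the $T_j$ are compressed to the support of Eve's state, so the choice of purification is immaterial.

Transparency is preserved by tensor products, by sums (take the direct sum of Eve's spaces), and by $\sigma\mapsto K\sigma K^\dagger$ with $K$ acting on $B$. Pure product states are transparent, with a single $T_j=I$. Hence all separable operators are transparent.

{\bf Claim~4:} If all Schmidt coefficients of the vector $\Phi$ are at most $1$ and $c\le\varphi q$, then $c\pr\Phi+qI$ is transparent for every basis of $A$.

{\it Proof}: Let $D=\dim A$ and $\ket\Omega=\sum_x\ket{xx}$, and put $\omega=\varphi\pr\Omega+I$. Write $\ket\Phi=(I\otimes K)\ket\Omega$ with $\|K\|\le1$. Then
\[
c\pr\Phi+qI=\tfrac c\varphi K\omega K^\dagger+I\otimes\big(qI-\tfrac c\varphi KK^\dagger\big).
\]
The last term is separable, so it suffices to treat $\omega$.

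Let $M$ be the $D\times D$ matrix with diagonal entries $1+\varphi=\varphi^2$ and all other entries $\varphi$. A purification of $\omega$ is $\sum_{x,y}\ket{xy}\ket{e_{xy}}$. Here $\ket{e_{xx}}=M^{1/2}\ket x\in\mathbb C^D$, and the remaining $\ket{e_{xy}}$ are an orthonormal basis of the orthogonal complement of $\mathbb C^D$ in $E$.

The label $j$ is either a subset $Q$ of $\{1,\dots,D\}$ or an element $z$. Give $Q$ the weight
\[
w_Q=\varphi^{2-|Q|}(1-1/\varphi)^{D-|Q|}.
\]
The subsets containing $k$ given elements have total weight $\varphi^{2-k}$. With $[\,\cdot\,]$ denoting an indicator, set
\begin{align*}
u_Q(x)&=w_Q[x\in Q],&\beta_Q&=\textstyle\sum_{y\in Q}\pr y,\\
u_z(x)&=[x=z],&\beta_z&=\pr z,
\end{align*}
and put $P_j(x,y)=u_j(x)\bra y\beta_j\ket y$.

Let $R_z=\pr z$. Let $R_Q$ be the matrix supported on $Q\times Q$ with diagonal entries $w_Q$ and off-diagonal entries $\varphi w_Q$. Then $\sum_jR_j=M$. Define $T_j=M^{-1/2}R_jM^{-1/2}$ on $\mathbb C^D$, and $T_j\ket{e_{xy}}=P_j(x,y)\ket{e_{xy}}$ for $x\ne y$. The sum $\sum_jP_j(x,y)$ is $1$ for $x\ne y$ and $1+\varphi$ for $x=y$, so (\ref{t1}) holds.

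For fixed $x$, vectors $T_j\ket{e_{xy}}$ with different $y$ are orthogonal. So (\ref{t2}) asks, for each $y$, that the real Gram matrix of the vectors $T_j\ket{e_{xy}}$ be at most $\mathrm{diag}_jP_j(x,y)$. These vectors vanish when $P_j(x,y)=0$, so an equivalent condition is
\[
\sum_{j:\,P_j(x,y)>0}\frac{T_j\pr{e_{xy}}T_j}{P_j(x,y)}\le I .
\]
For $y\ne x$ the sum is $\pr{e_{xy}}$. For $y=x$ it is $M^{-1/2}M'M^{-1/2}$, where $M'=\sum_jR_j\pr xR_j/P_j(x,x)$. For distinct $x,a,b$,
\begin{align*}
M'_{xx}&=\varphi+1,& M'_{xa}&=\varphi\cdot1,\\
M'_{aa}&=\varphi^2\cdot1,& M'_{ab}&=\varphi^2\cdot\varphi^{-1}.
\end{align*}
Hence $M'=M$.~Q.E.D.

{\bf Claim~5:} Let $A_0,A_1\ge0$ act on $A$ and $B_0,B_1\ge0$ on $B$. Put $\sigma_{kl}=\Tr_{AB}[(A_k\otimes B_l)\pr\Psi]$ and $p_{kl}=\Tr\sigma_{kl}$. Suppose either that $\sigma$ is transparent for a basis in which $A_0$ and $A_1$ are diagonal, or that $\sigma$ is separable. Then Eve has a measurement $\{E_0,E_1\}$ with
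\[
\textstyle\sum_{k,l}\Tr\sigma_{kl}E_{1-k}\le3(p_{01}+p_{10}).
\]

{\it Proof}: In the first case, put $a_k(j)=\sum_x\bra xA_k\ket xu_j(x)$ and $b_l(j)=\Tr B_l\beta_j$. By (\ref{t1}), $p_{kl}=\sum_ja_k(j)b_l(j)$. Let $k_j\in\{0,1\}$ maximize $a_k(j)b_k(j)$, and put $T=\sum_jk_jT_j$. Evaluating (\ref{t2}) on the vector $(k_j-k)_j$ gives
\begin{align*}
\sum_k\Tr\sigma_{kk}(T-k)^2&\le\sum_j\min_ka_k(j)b_k(j)\\
&\le\sum_j\sqrt{a_0(j)b_1(j)\,a_1(j)b_0(j)}\\
&\le(p_{01}+p_{10})/2 .
\end{align*}
Let $E_1$ project onto the eigenvalues of $T$ above $1/2$, and let $E_0=I-E_1$. Then $E_{1-k}\le4(T-k)^2$, so the terms with $k=l$ contribute at most $2(p_{01}+p_{10})$. The other terms contribute at most $p_{01}+p_{10}$.

In the second case, Eve measures the label $j$ of a decomposition of $\sigma$ into pure product states. The joint weight of $(j,k,l)$ again has the form $a_k(j)b_l(j)$. She guesses $k_j$, and the last two inequalities apply.~Q.E.D.

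To apply Claim~5 to a protocol, fix a cut and one output bit on each side. For each complete transcript, the measurement operator for the outputs $(k,l)$ has the form $A_k\otimes B_l$. If the claim applies to every transcript, then summing over transcripts shows that Eve misses the first bit with probability at most $3\epsilon$. Secrecy requires this probability to be at least $1/2-\epsilon$. Hence $\epsilon\ge1/8$, and there is no key.

In particular, by Claim~2, {\it LOCC yields a conference key if and only if (\ref{FD}) holds.}

\subsection{The threshold}

{\bf Balanced states:} We always have $g\le\min(r,N-r)$. Call $\psi$ {\it balanced} if equality holds. GHZ states and linear cluster states are balanced. So are the states of self-orthogonal codes, because a generator matrix $[I|A]$ of such a code satisfies $AA^T=I$.

{\bf Claim~6:} For a balanced CSS state, open protocols yield a conference key if and only if $\kappa>\varphi$, that is,
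\[
F>\frac{2^g\varphi+1}{2^g\varphi+2^N}.
\]
The condition is also necessary for unbalanced CSS states.

{\it Proof}: Let $\kappa\le\varphi$ and take the cut of (\ref{iso}). The transcript of an open protocol fixes a basis of side $A$ for every copy, and the operators $A_k$ are diagonal in the product of these bases. Claim~4 and closure under tensor products show that Claim~5 applies to every transcript. So there is no key.

Let $\kappa>\varphi$. Exchanging $X$ and $Z$ if necessary, we may assume $g=r$. Take a nonzero word of $C$ with minimal support, of size $k$. Since $C$ is not a direct sum, $k\ge2$. The parties outside the support measure $Z$ and announce the results. If these are all $0$, the other parties hold $W_k(c)$, and they obtain a key by (\ref{AD}).

The words of minimal support span $C$. As $C$ is not a direct sum, their supports form a connected hypergraph on all $N$ parties. Joining the keys gives a conference key.~Q.E.D.

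For the three-qubit GHZ state the threshold is $(13+7\sqrt5)/76\approx0.3770$.

\section{Conference key agreement down to the distillation threshold}

\subsection{A measurement with private bases}

For two parties, it is known that coherent B steps followed by a measurement in the conjugate basis tolerate more noise than classical B steps \cite{SGB,Shi}. This requires two-qubit gates at both ends.

We replace the gates by a private choice between checking parities and measuring the conjugate observable. The second option is chosen rarely. This adds much noise, as in noisy preprocessing \cite{KGR}, but the correlation of the parties and the information of Eve shrink at the same order.

For a laboratory with $n$ qubits, let $\Pi$ project onto the span of $\ket{0}^{\otimes n}$ and $\ket{1}^{\otimes n}$, which we regard as a logical qubit. Let $\bar X$ exchange these two vectors and vanish on the range of $\Pi^\perp=I-\Pi$.

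{\bf Claim~7:} Let two laboratories share copies of $\sigma$, with Eve holding a purification. Suppose that $\sigma$ commutes with $Z\otimes Z$ acting on one qubit of each laboratory. Suppose also that its compression by $\Pi\otimes\Pi$ is
\[
\begin{pmatrix}d&0&0&\gamma\\0&e&0&0\\0&0&e&0\\\gamma&0&0&d\end{pmatrix},\qquad\gamma>4e .
\]
Then they obtain a key by single-qubit Pauli measurements and classical processing.

{\it Proof}: Fix a small $\theta>0$. Each laboratory independently and privately does the following.
\begin{itemize}
\item With probability $1-\theta$, it measures all its qubits in $Z$. If the results are all equal, it outputs a fresh random bit. Otherwise it fails.
\item With probability $\theta$, it measures a uniformly random string of $X$'s and $Y$'s with an even number $2l$ of $Y$'s. It outputs the parity of the results, plus $l$, modulo $2$.
\end{itemize}
Expanding $\bar X=2^{-n}[(X+iY)^{\otimes n}+(X-iY)^{\otimes n}]$, as in \cite{Mermin}, shows that $\bar X$ is the average of these Pauli strings with signs $(-1)^l$. The operator for output $z$ is therefore
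\[
A_z=\Pi+\theta\Pi^\perp+(-1)^z\theta\bar X,
\]
up to a factor $1/2$ that we drop. The choices are never revealed, so Eve's conditional states depend only on these operators.

We check the hypothesis of Claim~3. By the $Z\otimes Z$ symmetry, terms containing a single $\bar X$ have zero expectation. Hence the outputs $00$ and $11$ each have weight
\[
p=\Tr\sigma\big[(\Pi+\theta\Pi^\perp)^{\otimes2}+\theta^2\bar X\otimes\bar X\big],
\]
and $01$ and $10$ each have weight $p'=p-4\gamma\theta^2$.

Put $M_z=A_z\otimes A_z$. Eve's states for equal outputs are the transposes of $\sqrt\sigma M_z\sqrt\sigma$, so
\[
f=\|\sqrt{M_0}\,\sigma\sqrt{M_1}\|_1 .
\]
The trace norm is at least the sum of the trace norms of the diagonal blocks. We use the following blocks, which both $M_z$ preserve, and compare their contributions to $f$ and to $p$.

On $\Pi^\perp\otimes\Pi^\perp$, and on the span of the logical states $\ket{{+}{-}}$ and $\ket{{-}{+}}$, the operators $M_0$ and $M_1$ are the same scalar. The two contributions are equal.

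On $\Pi\otimes\Pi^\perp$ and on $\Pi^\perp\otimes\Pi$, we have $\sqrt{M_1}\sqrt{M_0}=\theta\sqrt{1-\theta^2}$, while the operator in $p$ equals $\theta$. Bounding the trace norm by the trace, we lose $O(\theta^3)$.

On the span of $\ket{{+}{+}}$ and $\ket{{-}{-}}$, the operator $\sigma$ has diagonal entries $a=(d+\gamma+e)/2$ and off-diagonal entries $b=(d+\gamma-e)/2$. The contribution to $p$ is $2a(1+\theta^2)$. The block of $\sqrt{M_0}\sigma\sqrt{M_1}$ is
\[
L=\begin{pmatrix}a(1-\theta^2)&b(1+\theta)^2\\b(1-\theta)^2&a(1-\theta^2)\end{pmatrix}.
\]
Maximizing $\Tr(RL)$ over rotations $R$ gives
\begin{align*}
\|L\|_1&\ge\sqrt{4a^2(1-\theta^2)^2+16b^2\theta^2}\\
&=2a(1-\theta^2)+4b^2\theta^2/a+O(\theta^4).
\end{align*}
Up to $O(\theta^4)$, the loss is at most $4\theta^2(a-b)(a+b)/a\le8e\theta^2$.

Altogether $f\ge p-8e\theta^2-O(\theta^3)$. Therefore
\[
f^2/p\ge2f-p\ge p-16e\theta^2-O(\theta^3).
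\]
As $\gamma>4e$, this exceeds $p'$ for small $\theta$.~Q.E.D.

{\bf Claim~8:} Let $k\ge2$ parties share copies of $W_k(c)$ with $c>q$. If $k-1$ of them obtain a key, then all $k$ do, and the additional measurements are single-qubit Pauli measurements. For $k=2$ the hypothesis on the $k-1$ parties is empty.

{\it Proof}: The $k-1$ parties can act as one laboratory in Claim~7. They measure each qubit in a uniformly random Pauli basis and send the bases and results to a leader, encrypted with a one-time pad. The leader draws the bases prescribed in Claim~7 and fails unless they match those used. This multiplies both $A_z$ by the same positive constant. Only finitely many pad bits are needed for any given $\epsilon$, and they can be made as accurate as required.

Apply Claim~7 to $\sigma=W_k(c)^{\otimes n}$, with the remaining party as the other laboratory. This operator commutes with $Z\otimes Z$ on any two qubits of the same copy. Its compression has $d=(c+q)^n$, $e=q^n$ and $\gamma=c^n$. Choose $n$ with $c^n>4q^n$. The leader and the remaining party obtain a key, which is then joined to a fresh key of the $k-1$ parties.~Q.E.D.

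\subsection{Three parties and linear cluster states}

For $W_3(c)$, Claim~8 needs a first key between two of the parties. If Alice helps Bob and Charlie by measuring one qubit and announcing the basis and result, she leaves them a separable state whenever $\kappa\le2$ (see the proof of Claim~10). She must therefore help in another way.

{\bf Block-prepared protocols:} These are individual protocols, except that Alice may also measure $n$ of her qubits in the basis $(\ket y\pm\ket{\bar y})/\sqrt2$, where $\bar y$ is the complement of the string $y$.

Suppose that Alice is the preparer and that $\rho$ arises from noise on the two transmitted qubits. As observed in \cite{CL}, she may measure before sending. She then simply sends a $2n$-qubit GHZ state, two qubits at a time. So these are prepare-and-measure protocols in which Bob and Charlie still measure one qubit at a time.

{\bf Claim~9:}
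\begin{enumerate}
\item[(a)] For the three-qubit GHZ state, block-prepared protocols yield a conference key if and only if $F>3/10$.
\item[(b)] For the linear cluster state of even length $N$, individual protocols yield a conference key if and only if $F>2^{-N/2}$.
\end{enumerate}
At or below these values no LOCC protocol yields a conference key.

{\it Proof}: Both conditions say $\kappa>1$, which was shown to be necessary after Claim~5. Assume $\kappa>1$.

(a) Choose $n$ with $\kappa^n>8$. Alice measures $n$ qubits jointly and announces whether she found $(\ket0^{\otimes n}+\ket1^{\otimes n})/\sqrt2$. If she did, Bob and Charlie hold an operator $\sigma$ that commutes with $Z\otimes Z$ on the first copy.

Compress $W_3(c)^{\otimes n}$ by $\Pi$ at all three sites. The diagonal entries are $(c+q)^n$ at $000$ and $111$ and $q^n$ elsewhere. The only off-diagonal entries are $c^n$, between $000$ and $111$. Hence the compression of $\sigma$ has the form in Claim~7, with
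\[
d=\tfrac12[(c+q)^n+q^n],\qquad e=q^n,\qquad\gamma=\tfrac12c^n>4e .
\]
So Bob and Charlie obtain a key. Claim~8, applied to fresh copies, extends it to Alice.

(b) Use the sets $B_i$ of Remark~1. A word of $C$ is determined by its even positions, and for even $i$ the set $B_i$ contains just one of these. So $B_i$ is a minimal support in $C$. For odd $i$ it is likewise a minimal support in the dual code.

Both codes have dimension $g=N/2$. As in Claim~6, the parties in any $B_i$ can therefore be given copies of $W_{|B_i|}(c)$, after exchanging $X$ and $Z$ if $i$ is odd. Claim~8 gives a key to $B_1=\{1,2\}$. Applied to $B_2,\dots,B_{N-1}$ in turn, it adds one party at a time.~Q.E.D.

\section{Quantum sharing of classical secrets}

Let $\psi$ be the $N$-qubit GHZ state. Alice is the dealer, and the other $N-1$ parties are the receivers. Fix a monotone access structure in which the set of all receivers is authorized and the empty set is not. Let $t\le N-2$ be the largest size of an unauthorized set.

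{\bf Secret sharing:} Alice must obtain a uniform bit that every authorized set can compute. The bit must be independent of Eve's view {\it together with} the complete records of any one unauthorized set. Both requirements are to hold up to an arbitrarily small error. Alice then uses the bit to encrypt her secret. The receivers are honest but curious: they follow the protocol, and may hand their records to Eve.

{\bf Claim~10:}
\begin{enumerate}
\item[(a)] Open protocols with Pauli bases achieve secret sharing if and only if $\kappa>2^t\varphi$.
\item[(b)] If $t=N-2$, individual protocols achieve secret sharing if and only if $\kappa>2^t$, that is, $\alpha>1/3$.
\end{enumerate}

{\it Proof}: For sufficiency we use the construction of Ito, Saito and Nishizeki \cite{ISN}. Take fresh copies for each maximal unauthorized set $U$. The members of $U$ measure $X$ and announce the results. When these are all $+1$, the others hold $W_{N-|U|}(2^{-|U|}c)$, from which they obtain a key $K_U$. In (a) this follows from (\ref{AD}). In (b) it follows from Claim~8 with $k=2$ if $|U|=t$, and from (\ref{AD}) and $\varphi<2$ if $|U|<t$.

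Alice's bit is the sum of all the $K_U$. An authorized set is contained in no $U$, so it knows every $K_U$. An unauthorized set lies in some $U$. Its records from the run for $U$ are public, and the other runs are independent of that run. Thus $K_U$ hides Alice's bit.

For necessity, take an unauthorized $U$ of size $t$ and add its records to the transcript. Alice's bit must remain secret, and the other receivers, acting together, can compute it. So it is a key between Alice and these receivers.

Given the transcript, the qubits of $U$ in each copy have been projected onto a known product vector $\bigotimes_{i\in U}\ket{\xi_i}$. This leaves
\[
c\pr\chi+qI,\qquad\ket\chi=\chi_0\ket{0\cdots0}+\chi_1\ket{1\cdots1},
\]
where $\chi_z=\prod_{i\in U}\langle\xi_i|z\rangle$, and Eve holds a purification.

In (a), either some member of $U$ measured $Z$ and this operator is separable, or $|\chi_0|^2=|\chi_1|^2=2^{-t}$. If $\kappa\le2^t\varphi$, it is transparent in both cases, in the second by Claim~4.

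In (b), we have $|\chi_0\chi_1|\le2^{-t}$. The operator acts on two qubits, and the least eigenvalue of its partial transpose is $q-c|\chi_0\chi_1|$. If $\kappa\le2^t$, it is therefore separable \cite{HHH}.

In either case Claim~5 applies to every transcript, and there is no key.~Q.E.D.

The task in \cite{CL} has $N=3$ and $t=1$. By (\ref{F}), the two thresholds are $(4\varphi+1)/(4\varphi+8)\approx0.5163$ and $5/12\approx0.4167$.

It remains to remove the assumption that the copies are independent.

{\bf Claim~11:} The protocols of Claims~6, 9 and 10 can be modified, within their classes, to be secure against arbitrary joint attacks on the distributed qubits. The modified protocols may abort. On copies of $\rho$ they abort with vanishing probability and have positive rate.

{\it Proof}: For secret sharing we treat each $K_U$ separately, with all records of $U$ from that run public. So it suffices to consider a key.

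Call one run of the finite protocol, on $m$ copies, a round. For small enough $\epsilon$ there are constants $a>b$ with
\[
H(K_1|E)>a>b>\max_iH(K_1|K_i),
\]
where $E$ includes the transcript. By continuity, the same holds for every input $\tau$ in a neighborhood $\mathcal N$ of $\rho^{\otimes m}$, with Eve holding a purification.

Take $L$ rounds, numbered in a public random order. In each round, each party tosses a private coin to decide whether to test, which means measuring its qubits in random Pauli bases. The coins are announced after all signals have arrived.

Rounds in which everyone tested are used for tomography. The parties abort unless the estimate lies in a fixed small ball around $\rho^{\otimes m}$, well inside $\mathcal N$. A fixed fraction of the rounds, chosen among those in which nobody tested, is processed as before. They also abort if there are too few rounds of either kind. Finally they apply error correction at rate $b$, verify it by hashing, and apply privacy amplification at a positive rate below $a-b$.

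On an input $\tau^{\otimes L}$, the security error is exponentially small in $L$, uniformly in $\tau$. For $\tau\notin\mathcal N$ this follows from Hoeffding's inequality, which forces an abort. For $\tau\in\mathcal N$ it follows from the asymptotic equipartition and leftover hashing bounds \cite{Renner}. Hoeffding's inequality also bounds the abort probability for $\tau=\rho^{\otimes m}$.

The protocol is permutation invariant, and a round has fixed dimension. The postselection theorem \cite{CKR,Nahar} then turns an error $\epsilon'$ on all such inputs into an error at most $\mathrm{poly}(L)\sqrt{\epsilon'}$ on arbitrary inputs, after the key is shortened by $O(\log L)$ bits.~Q.E.D.

\noindent{\bf Experimental Implementations.} All blocks can be fixed in advance, by discarding a block whenever a postselection inside it fails. The receivers can then measure each qubit on arrival, in one of the three Pauli bases, and need no quantum memory. Claim~9(a) asks more of the source: it must emit GHZ states of $2n$ qubits, with $\kappa^n>8$. Our yields are positive but extremely small near the thresholds, and we have not tried to optimize them.

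Several questions remain. We do not know whether the three-qubit GHZ state gives a conference key for $3/10<F\le(13+7\sqrt5)/76$ when Alice, too, is restricted to single qubits. By Claim~6, such a protocol would have to keep some bases private. We have also not determined the threshold of open protocols for unbalanced CSS states, or the distillation threshold of general stabilizer states.

\end{document}
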